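# Private Inference with Probabilistic Messages in Multiply Sectioned Bayesian Networks: Method and Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent in a multiply sectioned Bayesian network (MSBN) should tell a neighbor its belief over shared variables and nothing more. We study the cost of exact inference when messages must be private in this sense and also probabilistic, that is, evaluated by sums and products of nonnegative numbers. Given a public tree layout whose separators and tables have at most $r$ configurations, we present a randomized method in which the distribution of each message depends only on the belief it carries and on public data. Its expected time for input size bound $M\ge r$ is $M^{\mathrm{poly}(r)}$, however large the interfaces are. Conversely, we construct tree-structured MSBNs whose interface belief is computable from a satisfiable 3-CNF formula alone, while every exact sum-product network for that belief discloses a satisfying assignment. Hence no exact, private, probabilistic method takes time polynomial in $M$ unless NP $\subseteq$ P/poly. For binary variables and treewidth $w$, the method takes time $M^{2^{O(w)}}$, and the nonuniform exponential time hypothesis excludes $M^{2^{\epsilon w}}$ for some $\epsilon>0$.**

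## I. Introduction

Multiply sectioned Bayesian networks (MSBNs) let cooperating agents reason exactly about a domain that no single agent knows in full. One of their defining requirements is that agents communicate by beliefs over shared variables [23]. This is what keeps the internal model of each agent private.

Xiang, Jensen and Chen [22] compare three exact methods: product-based inference and two forms of lazy inference. All three are autonomous, so an agent can answer queries about new local observations without communicating. The lazy methods save time and space by sending a belief as a set of factors.

Factors over shared variables cannot always be small. Let the sender own a hidden Markov chain whose $L$ binary outputs are shared. The network is a tree, yet eliminating the chain completes the interface, and all three methods build a table with $2^L$ entries. The sender could forward the chain, but that surrenders its model. It could send a canonical minimal weighted automaton [19], but the entries of such a message may be negative, so it is no longer a probabilistic model.

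Can a message be exact, compact, private and probabilistic at once? We give an upper and a lower bound.

1) Given a public tree layout of bounded width, it can, in expected polynomial time and with perfect privacy (Theorem 1). The sender replaces its hidden variables by new ones whose tables reveal only the belief.
2) The exponent cannot be independent of the width unless NP $\subseteq$ P/poly. Under the nonuniform exponential time hypothesis, a doubly exponential dependence on treewidth is unavoidable (Theorem 3). The cause is unconditional: for certain publicly computable beliefs, every exact probabilistic message discloses an NP witness (Theorem 2).

We assume exact rational arithmetic and agents that follow the method. Privacy refers to the contents of messages, not their timing.

Kearns, Tan and Wortman [13] make belief propagation private by cryptographic protocols that deliver final local values. An autonomous agent needs a reusable representation of the incoming belief instead. The appropriate notion of privacy is then that of best-possible obfuscation [9]. The closest work is by Boyle et al. [4]. They obtain perfect obfuscation from learning algorithms, and show from one-way functions that 3-CNF formulas cannot be obfuscated as $k$-CNF formulas. Their results do not decide the case of nonnegative models, where a signed canonical form is readily available.

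Other related results concern size and learning. Hidden Markov models can be learned from conditional queries in a signed representation [15]. Minimal positive realization is complete for the existential theory of the reals [16]. One subtraction can shrink a circuit exponentially [2], and monotone Boolean circuit size is hard to approximate [5]. Hardness results of this kind do not settle our question, because our sender already owns a small nonnegative model. We need an algorithm that reads a secret out of any such model, in the spirit of witness extraction from resolution proofs [3]. Borrowed techniques are credited where they are used.

Readers are assumed to know Bayesian networks, junction trees and elementary finite fields. Sections II and III fix the setting. Section IV presents the method and Section V the lower bound. Section VI compares the available kinds of message, and Section VII concludes.

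## II. Overview of MSBNs and Layouts

An MSBN is a Bayesian network over a domain $\mathcal N=\bigcup_iN_i$, where agent $A_i$ owns the subdomain $N_i$. The agents form a *hypertree*, in which the owners of each variable are connected. Adjacent agents share the *interface* $I_{ij}=N_i\cap N_j$. Each conditional probability table belongs to one agent who owns all its variables. An observation counts as a further 0/1 table on one variable. We assume that the observations have positive probability.

The *belief* $B_{i\to j}$ is the product of all tables on the side of $A_i$, marginalized onto $I_{ij}$ and normalized. If $\Phi_i$ is the product of the tables of $A_i$, then [20], [22]

$$B_{i\to j}\propto\sum_{N_i\setminus I_{ij}}\Phi_i\prod_{k\ne j}B_{k\to i},\qquad P(N_i\mid\text{observations})\propto\Phi_i\prod_kB_{k\to i}.\tag{1}$$

**Definition 1:** A *layout* is a rooted binary tree whose leaves are the variables. Let $X_v$ be the variables below node $v$. The layout has *width* at most $r$ if every table has at most $r$ entries and each $v$ has a set $Z_v$ of variables, with at most $r$ configurations, such that the variables of every table lie in $X_v\cup Z_v$ or in $(\mathcal N\setminus X_v)\cup Z_v$.

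A junction tree of the whole network whose clusters have at most $r$ configurations gives such a layout. Make the tree binary, attach each variable to a cluster containing it, and let $Z_v$ be the cluster at $v$. For binary variables and treewidth $w$, this gives $r=2^{w+1}$. The layout need not respect the subdomains, and an agent needs only its restriction to its own variables.

Throughout, $M\ge r$ is a public bound on the bit length of the MSBN and its observations. A *partial potential* is a marginal of a product of some of the tables, scaled by a positive rational of $M^{O(1)}$ bits. Its values can be written with $M^{O(1)}$ bits over a common denominator. At a node $v$, we write $x$ for a configuration of its variables below $v$ and $y$ for a configuration of its other variables.

**Proposition 1:** At every node, a partial potential satisfies $F(x,y)=\sum_{z=1}^r\alpha_z(x)\beta_z(y)$ with $\alpha_z,\beta_z\ge0$. All nonzero values of $\alpha_z$ lie between $2^{-M^{O(1)}}$ and $2^{M^{O(1)}}$.

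*Proof:* Fix a configuration $z$ of those variables of $Z_v$ that occur in $F$ or were summed out. The tables split into two groups with no free variable in common, and the summations split accordingly. Multiply each side by the indicator that its argument agrees with $z$. Each table is used at most once, which gives the bound on the values. □

## III. Probabilistic Messages and Privacy

**Definition 2:** A *sum-product network* (SPN) is a rooted DAG whose leaves are indicators of values of variables. The *scope* of a node is the set of variables below it. A product node has two children with disjoint scopes. A sum node has two children with equal scopes and nonnegative rational weights. The SPN *represents* a belief if its root has the interface as scope and computes a positive multiple of the belief.

A method is *probabilistic* if the receiver of each belief obtains an SPN representing it. This covers any message made of nonnegative potentials, with or without auxiliary variables, that the receiver processes by variable elimination. The trace of elimination is an SPN of size linear in its cost [6]. Divisions used to form the potentials, such as the lazy division of [22], only change constants.

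**Definition 3:** A method is *private* if the distribution of each message, conditioned on all earlier messages, is determined by the belief it carries, the layout restricted to the interface, $r$ and $M$.

The lower bound needs less. A probabilistic method for two agents is *weakly private* if the following holds. Replace the sender's tables by others with the same graph, state spaces and belief, keeping the public data fixed. Then the distribution of the receiver's SPN changes by at most $1/4$ in total variation. Any amount of interaction is allowed.

## IV. Private Inference with Tree Models

The sender first groups configurations that behave almost alike, using a randomized test whose distribution depends only on the belief. It then corrects the approximation exactly, without creating negative entries.

### A. Run Time Structure

**Definition 4:** A *tree model* over a set $Y$ of variables is built on the layout restricted to $Y$. Each node has a finite set of states, and the root has one state. A leaf has a nonnegative table over its state and its variable. An internal node has a nonnegative table over its state and the states of its children. The model represents the function $F$ obtained by multiplying all tables and summing over all states.

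A tree model unfolds into an SPN of linear size. At a node $v$, the tables in its subtree define a vector $a_v(x)$, and the other tables define a vector $b_v(y)$. Both are indexed by the states of $v$, and $F(x,y)=a_v(x)\cdot b_v(y)$. Let $O_v$ be the span of all $b_v(y)$. The *dimension* of the model is $\max_v\dim O_v$. It can be far below the number of states.

The following operations take polynomial time.

- A table with at most $r$ entries becomes a model of dimension at most $r$, by using the index of an entry as the state.
- A variable on which $F$ does not depend is added by a one-state leaf and a node that copies states.
- Two models on the same tree are multiplied by pairing their states. Dimensions at most multiply.
- A variable is summed out, after which its leaf and its sibling are absorbed into the parent. Dimension does not increase.

Bases of the spans of the $a_v(x)$ are found bottom-up, and then bases of the $O_v$ top-down, by Gaussian elimination. Call $F(x,\cdot)$ a *row* at $v$. A linear relation among rows holds if and only if it holds on a basis of $O_v$. Hence linear algebra on rows takes polynomial time.

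If $v$ has children $v_1,v_2$, define on their rows

$$F(x_1,\cdot)\circ F(x_2,\cdot)=F(x_1x_2,\cdot).$$

This extends to a bilinear map on the row spaces. Indeed, any linear relation among rows at one child remains true when the configuration of the other child is fixed.

### B. Comparing Two Rows

A *classifier* keeps at each node a set of configurations, called *representatives*. At a leaf it keeps all values. At an internal node it maps every concatenation of representatives of the children to a representative. Working upward, it assigns a representative $[x]$ to every configuration $x$. Let $m_v<M$ be the number of internal nodes in the subtree of $v$.

**Proposition 2:** Given a tree model of bit length $s$ and dimension at most $k$, and $0<\eta\le1$, one can build in time $(s/\eta)^{O(k^2)}$ a classifier such that $F([x])$ is within a factor $(1+\eta)^M$ of $F(x)$ for every full configuration $x$.

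*Proof:* Let $C_v$ be the cone of nonnegative vectors in $O_v$. It has dimension at most $k$ and at most $s$ facets. It is therefore generated by at most $s^k$ vectors $c$, each of $s^{O(1)}$ bits, which can be enumerated.

The *signature* of $x$ lists $\lfloor\log_{1+\eta}(a_v(x)\cdot c)\rfloor$ for all generators, with $-\infty$ for zero. At each internal node, keep one concatenation for each signature that occurs. The lists $(a_v(x)\cdot c)_c$ lie in a space of dimension at most $k$. A signature is determined by the position of such a list relative to $s^{k+O(1)}/\eta$ hyperplanes. Hence there are $(s/\eta)^{O(k^2)}$ signatures.

We claim that $a_v([x])\cdot c$ is within $(1+\eta)^{m_v}$ of $a_v(x)\cdot c$ for all $c\in C_v$. Write $x=x_1x_2$. Combining $c$, the table at $v$ and $a_{v_2}(x_2)$ gives a nonnegative vector in $O_{v_1}$. By induction, replacing $x_1$ by $[x_1]$ costs a factor of at most $(1+\eta)^{m_{v_1}}$. The same argument then replaces $x_2$. Passing to the representative at $v$ costs one more factor $1+\eta$. At the root, take $c=1$. □

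This classifier depends on the sender's own model, so it must not influence the message. We use it only to simulate the following test exactly. The test has the form of the exponential mechanism [17], and its simulation follows the rounding and rejection scheme of Dyer [7].

Put $\varepsilon=1/(8M)$ and $p=c_0M^3$, where $c_0$ is a sufficiently large integer constant.

**Algorithm 1—CompareRows:** Given configurations $x,x'$ at the same node, let

$$\Delta(y)=\min\left\{2,\ \max\left(\frac{F(x,y)}{F(x',y)},\frac{F(x',y)}{F(x,y)}\right)\right\},$$

where $0/0=1$ and a positive number divided by zero is infinite.

(1) Draw $y$ with probability proportional to $\Delta(y)^p$.

(2) Report *close* if $\Delta(y)\le1+\varepsilon$, and *far* otherwise.

**Proposition 3:** CompareRows can be executed exactly in expected time $(sM)^{O(k^2)}$. Rows that agree within a factor $1+\varepsilon$ are always reported close. Rows that somewhere differ by more than a factor $(1+\varepsilon)^2$ are reported close with probability at most $2^M(1+\varepsilon)^{-p}$.

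*Proof:* Apply Proposition 2 with $\eta=1/(2pM)$. Define $\tilde\Delta(y)$ like $\Delta(y)$, from $F([xy])$ and $F([x'y])$. Then $\tilde\Delta^p$ and $\Delta^p$ agree within a factor 3.

The pair $([xy],[x'y])$ is computed bottom-up. Dynamic programming over pairs of representatives therefore counts the $y$ leading to each pair and samples uniformly among them. Use it to draw $y$ in proportion to $\tilde\Delta(y)^p$, and accept with probability $\Delta(y)^p/(3\tilde\Delta(y)^p)\ge1/9$. An accepted $y$ has exactly the required distribution.

The second assertion is immediate. For the third, at most $2^M$ configurations lead to *close*, each of weight at most $(1+\varepsilon)^p$. Some other configuration has weight above $(1+\varepsilon)^{2p}$. □

### C. Rebuilding a Model

Nonnegative realizations arise from polyhedral sets closed under the transitions of a model [12]. We construct such sets one class at a time.

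Let $A$ be a finite list of vectors in a space of dimension at most $r$. Choose the first simplex $a_0,\dots,a_h$ from $A$ that has maximum volume in the affine hull of $A$. By maximality, every member of $A$ has coordinates in $[-1,1]^h$ relative to the origin $a_0$ and the basis $a_i-a_0$. Lay a grid of mesh $1/(2rM)$ in these coordinates. Let $\mathrm{Grid}(A)$ list the corners of the half-open grid cells that meet $A$. It has three properties.

- It has at most $(4rM+2)^r$ members.
- Each member of $A$ is a convex combination of the corners of its cell, by multilinear interpolation.
- Each corner is an affine combination of members of $A$ whose coefficients have total absolute value at most $1+1/M$.

For the last property, write the corner as $a+\sum_i\tau_i(a_i-a_0)$ with $a\in A$ and $|\tau_i|\le1/(2rM)$. Note that the construction uses only affine relations within $A$.

**Algorithm 2—Rebuild:** Given a tree model of a partial potential $F$, return the table of $F$ if it has one variable. Otherwise do the following.

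(1) Build a new classifier bottom-up on the non-root nodes. At each internal node, scan the concatenations in lexicographic order. Map each to the first kept representative that CompareRows reports close to it. If there is none, keep it.

(2) Give each representative $t$ a list $G(t)$ of vectors in the row space. At a leaf, $G(t)$ consists of the row of $t$. At an internal node, list all $g_1\circ g_2$ with $g_i\in G(t_i)$ and $t_1t_2$ mapped to $t$, and let $G(t)$ be the Grid of this list.

(3) Take the pairs $(t,g)$ with $g\in G(t)$ as states, named by their positions. A leaf table selects the state of the given value. Given child states $(t_1,g_1)$ and $(t_2,g_2)$, an internal table holds the interpolation weights of $g_1\circ g_2$. The root table holds the number $g_1\circ g_2$.

(4) If the root table has a negative entry, start again. Otherwise return the tables.

**Proposition 4:** Rebuild returns a tree model of exactly $F$, with dimension at most $r$ and bit length $M^{O(r)}$. The distribution of the output depends only on $F$, the tree, $r$ and $M$. The expected number of attempts is at most 2.

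*Proof:* *Exactness.* Induction with bilinearity gives $\sum_{(t,g)}a_v(x)_{(t,g)}\,g=F(x,\cdot)$ in the new model at every non-root node. The root therefore computes $F$. Induction downward shows that the entry of $b_v(y)$ at $(t,g)$ is $g(y)$. Row spaces have dimension at most $r$ by Proposition 1, so the model does too.

*Size.* Two kept representatives were reported far, so their rows do not agree within $1+\varepsilon$. In the factorization of Proposition 1, their lists $(\lfloor\log_{1+\varepsilon}\alpha_z(x)\rfloor)_z$ must differ. Each node therefore has $M^{O(r)}$ representatives, and hence $M^{O(r)}$ states.

By induction, each $g\in G(t)$ is an affine combination of rows $F(x,\cdot)$ with $[x]=t$, with coefficients of total absolute value at most $(1+1/M)^{m_v}$. It is also a combination of rows with coefficients in $(2rM)^{-m_v}\mathbb Z$. Its entries, and hence all interpolation weights, have $M^{O(1)}$ bits.

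*Signs.* An attempt makes $M^{O(r)}$ comparisons. By Proposition 3 and $r\le M$, with probability at least $1/2$ all rows reported close agree within $(1+\varepsilon)^2$. Assume this event. Replacing $x_1$ by $[x_1]$, then $x_2$ by $[x_2]$, and then their concatenation by its representative shows inductively that the rows of $x$ and $[x]$ agree within $(1+\varepsilon)^{2m_v}$.

A root entry is an affine combination of values $F(x_1x_2)$ with $[x_1]$ and $[x_2]$ fixed. These values agree with each other within $(1+\varepsilon)^{4M}<2$. The coefficients have total absolute value below 3, so the negative ones have total magnitude $\nu<1$. If $\mu$ is the least of the values, the entry is at least $(1+\nu)\mu-2\nu\mu\ge0$.

*Privacy.* The distribution of each comparison is defined by $F$. Every other step, including the restart, is determined by $F$ and the outcomes of the comparisons. □

### D. Communication

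**Algorithm 3—CommunicateBeliefPrivate:** Pass messages inward and then outward along the hypertree. To send to $A_j$, agent $A_i$ does the following.

(1) Start from the constant model over $N_i$. Multiply in its own tables and the messages from its other neighbors one at a time, calling Rebuild after each multiplication.

(2) Sum out $N_i\setminus I_{ij}$, normalize, call Rebuild, and send the result.

Finally, each agent performs step (1) with all its incoming messages and keeps the resulting model.

### E. Soundness and Complexity Analysis

**Theorem 1:** Given a public layout of width at most $r$, CommunicateBeliefPrivate is exact, autonomous, probabilistic and private. It sends two messages per pair of adjacent agents, each of $M^{O(r)}$ bits, and takes expected time $M^{O(r^5)}$.

*Proof:* Different branches of the hypertree use different tables and sum out disjoint sets of variables. Hence every function passed to Rebuild is a partial potential. Exactness follows from (1) and Proposition 4. An agent can enter new observations at the leaves of its final model and compute marginals by tree propagation, which gives autonomy.

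Whatever the earlier messages were, the last call of Rebuild receives a model of $B_{i\to j}$. Proposition 4 thus gives privacy.

There are $M^{O(1)}$ calls of Rebuild. Each input has bit length $s=M^{O(r)}$ and dimension $k\le r^2$, regardless of how many agents have processed it. Proposition 3 gives the time bound. □

## V. Lower Bound for Probabilistic Messages

We construct a belief from a system of parity equations that is computable from a formula. A satisfying assignment identifies short contradictory subsystems, and these give a small nonnegative model. We then show that every SPN for the belief exposes a short dependency among the equations, from which an assignment can be decoded. Apart from $r$ and $M$, notation is introduced afresh.

### A. Encoding a Formula

We adapt the encoding by tables of power sums introduced for the closest vector problem in [18]; see also [11]. The property we need is proved in full.

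Let $\varphi$ have $n$ clauses, each on three distinct variables. A *type* $\theta$ is a clause together with one of its seven satisfying assignments. Two types *conflict* if they give different values to some variable. Put

$$d=3n,\qquad\kappa=13n,\qquad K=112n\kappa^2.$$

Let $J$ be the least power of two above $2dK^3$, let $E=J+2K$, and let $q$ be the least power of two above $4E^2$. Give each variable $i$ of $\varphi$ a distinct element $e_i\in\mathbb F_q$. Let $Z$ be the set of remaining elements, called *points*. A *cell* is a pair $(\theta,p)$ with $p\in Z$. There are $\ell=7n|Z|$ cells. Put $D=4\kappa^2\ell$.

For $y\in\mathbb F_q$, let $\langle y\rangle=(1,y,\dots,y^E)$, and let $V$ be the $\mathbb F_2$-span of these vectors. The *weight* $|v|$ is the least number of them that sum to $v$. Any $E+1$ of them are independent. Hence $v$ has at most one representation with at most $E/2$ distinct terms, and we call its set of $y$'s the *support* of $v$.

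A support of size $h<K$ can be found in polynomial time. The matrix $(v_{i+j})_{0\le i,j<h}$ is then nonsingular, and the linear system with right side $(v_{i+h})_i$ gives the monic polynomial whose roots are the support. Try each $h$ and verify the result.

Let $\Omega=V^\ell$, with one component per cell. An *atom* is a member of $\Omega$ equal to some $\langle y\rangle$ in one cell and zero elsewhere. Define

$$\|c\|=\sum_{\theta,p}\min(|c_{\theta,p}|,K).$$

This function is subadditive and computable in polynomial time.

**Definition 5:** The $\mathbb F_2$-subspace $\mathcal C$ consists of the $c\in\Omega$ that satisfy the following conditions.

1) For each $\theta$ and $0\le j\le E$, coordinate $j$ of $c_{\theta,p}$ equals $\mu_{\theta,j}(p)$ for all $p$, where $\mu_{\theta,j}\in\mathbb F_q[X]$ has degree at most $dj$.
2) If $\theta$ gives variable $i$ the value $b$, then $\mu_{\theta,J+j}\equiv b\,\mu_{\theta,j}\pmod{(X-e_i)^J}$ for $0\le j\le2K$.
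3) For each $p$, the sum of $c_{\theta,p}$ over the seven types of a clause is the same for all clauses.

**Proposition 5:** From a nonzero $c\in\mathcal C$ with $\|c\|\le2D$, a satisfying assignment of $\varphi$ can be computed in polynomial time.

*Proof:* Let $\theta$ and $\theta'$ give variable $i$ the values 0 and 1. Let $Y$ be the set of points at which both their cells have weight below $K$ and the two supports intersect. We first show that $|Y|\le2dEK^2$.

Assume $Y\ne\emptyset$. Let $h$ and $h'$ be the largest sizes of the two supports over $Y$. For $t\in\{0,J\}$, define $\Gamma_t=(\mu_{\theta,t+j+k})_{0\le j,k<h}$. Define $\Gamma'_t$ likewise from $\theta'$ and $h'$, and put

$$\Theta=\det(\Gamma_J\otimes\Gamma'_0-\Gamma_0\otimes\Gamma'_J).$$

At $p\in Y$ we have $\Gamma_t(p)=W^{\mathsf T}\mathrm{diag}(y^t)W$, where $W$ has a row $(1,y,\dots,y^{h-1})$ for each $y$ in the support. At a point where the support has size $h$, the matrix $W$ is invertible. So $\det\Gamma_0$ is a nonzero polynomial, of degree at most $dK^2$, and the same holds for $\det\Gamma'_0$.

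Modulo $(X-e_i)^J$, condition 2 gives $\Gamma_J\equiv0$ and $\Gamma'_J\equiv\Gamma'_0$. Therefore

$$\Theta\equiv(\det\Gamma_0)^{h'}(\det\Gamma'_0)^h.$$

The right side is nonzero and has degree at most $2dK^3<J$. Hence $\Theta\ne0$.

At $p\in Y$, the matrix defining $\Theta$ is $(W\otimes W')^{\mathsf T}\mathrm{diag}(y^J-y'^J)(W\otimes W')$. The diagonal has at most $hh'$ entries and one of them is zero, so $\Theta(p)=0$. Thus $|Y|\le\deg\Theta\le2dEK^2$.

Now discard three kinds of points:

- those with a cell of weight at least $K$, at most $2D/K=|Z|/2$;
- those at which all cells vanish, at most $dE$ by condition 1;
- the remaining ones at which conflicting types have intersecting supports, at most $98n^2dEK^2$.

Since $|Z|/2\ge E^2>2dEK^3$, some point $p$ remains.

At $p$, the seven supports of each clause are disjoint. By condition 3 and $7K\le E/2$, their union is the same set for all clauses, and it is nonempty. Choose $y$ in it. Each clause has a type whose support contains $y$, and no two of these types conflict. Together they give a satisfying assignment. □

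### B. The MSBN

Let $m=\dim_{\mathbb F_2}\Omega\ge\ell$. Compute a linear map $\pi:\Omega\to\mathbb F_2^m$ with kernel $\mathcal C$. A nonzero member of $\mathcal C$ has more than two nonzero cells, so $\pi$ sends the atoms to distinct nonzero vectors. Fix one clause and one point, and let $\sigma(c)\in\mathbb F_2$ be the sum of the zeroth coordinates of their seven cells.

For an atom $a$ and $z\in\mathbb F_2^m$, let $s_a(z)\in\{0,1\}$ be the bit $\pi(a)\cdot z+\sigma(a)$. Define the real function

$$f(z)=\frac1q\sum_as_a(z)-1.$$

Its mean is $\bar f=\ell/2-1$, and $f\le3\bar f$.

We spread $z$ over many variables by the small-bias construction of [1]. A related linear spreading is used in [2]. Let $T$ and $q'$ be the least powers of two with $T\ge64m^3$ and $q'\ge16Tm$. Put $L=q'^2$. Let $g_1,\dots,g_L\in\mathbb F_2^m$ list the vectors $(\mathrm{Tr}(y^iy'))_{0\le i<m}$ for $y,y'\in\mathbb F_{q'}$.

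For $u\ne0$, the average of $(-1)^{u\cdot g_j}$ is the fraction of $y$ with $\sum_iu_iy^i=0$, which is at most $1/(16T)$. Averaging over the annihilator of a subspace of codimension $k$ shows that it contains at most a fraction $2^{-k}+1/(16T)$ of the $g_j$. Consequently,

$$\text{any }L/(8T)\text{ of the }g_j\text{ span at least }2^m/(16T)\text{ vectors.}\tag{2}$$

The whole list spans $\mathbb F_2^m$. The interface consists of binary variables $x_1,\dots,x_L$. Put

$$z(x)=\sum_jx_jg_j,\qquad P_\varphi(x)=2^{-L}f(z(x))/\bar f.$$

All parameters are polynomial in $n$, and $P_\varphi$ can be evaluated from $\varphi$ alone.

The next proposition uses contradictory subsystems in the manner of Feige, Kim and Ofek [8].

**Proposition 6:** From $\varphi$ and any satisfying assignment, one can build in polynomial time a two-agent MSBN whose DAG is a tree and in which the sender's belief is $P_\varphi$. Only the entries of the sender's tables depend on the assignment.

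*Proof:* Let $Y_0\in\mathbb F_q[X]$ be the polynomial of least degree that takes the assigned value at each $e_i$. For $\xi\in\mathbb F_q$, put $Y_\xi=Y_0+\xi\prod_i(X-e_i)$. Let $c^\xi$ have component $\langle Y_\xi(p)\rangle$ in cell $(\theta,p)$ if $\theta$ agrees with the assignment, and zero otherwise.

Conditions 1 and 3 are immediate. Condition 2 follows from $Y_\xi^J-b=(Y_\xi-b)^J$. So $c^\xi\in\mathcal C$, and $\sigma(c^\xi)=1$. Since $\xi\mapsto Y_\xi(p)$ is a bijection, different $c^\xi$ use disjoint sets of atoms.

Let $a_1,\dots,a_h$ be the atoms of $c^\xi$, and put $t_i=s_{a_1}\oplus\dots\oplus s_{a_i}$. Then $t_h=1$ identically. Summing the real identities $t_{i-1}+s_{a_i}=t_i+2t_{i-1}s_{a_i}$ gives

$$\sum_{i=1}^hs_{a_i}-1=2\sum_{i=2}^ht_{i-1}s_{a_i}.$$

Sum this over $\xi$, and add $s_a$ for each unused atom. This writes $qf$ as a nonnegative combination of at most $q\ell$ indicators, each defined by at most two parity equations. Thus $P_\varphi$ is a mixture of uniform distributions on the corresponding sets of $x$.

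Let the hidden variable $h_j$ record the mixture component, its two partial parities over $x_1,\dots,x_j$, and $x_j$. The $h_j$ form a Markov chain whose transition probabilities are obtained by counting completions. Pad each state space to $8q\ell$ states. The sender owns this chain with arcs $h_j\to x_j$. The receiver owns one sensor child of each $x_j$, with a fixed table. □

The network has a layout of width $n^{O(1)}$ that does not depend on the assignment. If each $h_j$ is written in bits, generated one after another, all variables become binary and the treewidth is $O(\log n)$.

### C. Parities Remembered by an SPN

A *density* is a nonnegative function $h$ on $\mathbb F_2^m$ with mean 1. For any function $h$, write $\hat h(u)=2^{-m}\sum_zh(z)(-1)^{u\cdot z}$. Under $P_\varphi$, the vector $z(x)$ has density $f/\bar f$.

**Proposition 7:** Let an SPN with $S$ nodes represent $P_\varphi$. Then $f/\bar f$ is a convex combination $\sum_\tau\omega_\tau h_\tau$ of densities with the following property. Apart from exceptional terms of total weight at most $2^{-2m}$, the space

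$$H_\tau=\mathrm{span}\{u:|\hat h_\tau(u)|\ge2^{-2m}\}$$

has at most $S^{13}$ elements. In expected time polynomial in the bit length of the SPN, one can compute a set $U$ that contains all these spaces with probability at least $0.99$.

*Proof:* Remove nodes that compute zero, and rescale so that each node $v$ computes a distribution $P_v$ on its scope. Note that $S\ge L$.

*Decomposition.* We use quotients of nodes, as in depth reduction [21]. Put $B=L/T$, and let the *level* of $v$ be $\lfloor|\mathrm{scope}(v)|/B\rfloor$. A product node is *critical* if both its children have lower level.

From a node $v$ of positive level, descend at random. At a sum node, follow the weights. At a noncritical product node, follow the unique child of equal level and sample the other child from its own distribution. The descent ends at a critical node $v'$. Let $Q_{v,v'}$ be the distribution of the sampled variables, conditioned on ending at $v'$. Its scope is $\mathrm{scope}(v)\setminus\mathrm{scope}(v')$. If $v'_1,v'_2$ are the children of $v'$, then

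$$P_v=\sum_{v'}\Pr(v')\,Q_{v,v'}P_{v'_1}P_{v'_2}.$$

Call the $Q_{v,v'}$ and the distributions of level-0 nodes *pieces*. There are at most $S^2+S$ pieces. Each has fewer than $B$ variables and can be sampled efficiently by dynamic programming.

Expand the root recursively until only pieces remain. The levels of two children of a product node sum to at most its level. By induction, a term in the expansion of a node of level $k\ge1$ therefore uses at most $2k-1$ critical nodes. So $P_\varphi$ is a mixture of at most $S^{2T}$ terms, each a product of fewer than $4T$ pieces with disjoint scopes.

Let $\omega_\tau$ be the weight of term $\tau$, and let $h_\tau$ be the density of $z(x)$ under it. For a piece $Q$, let $z_Q=\sum x_jg_j$ over its scope, and put $\hat Q(u)=\mathbb E_Q(-1)^{u\cdot z_Q}$. Then $\hat h_\tau=\prod_Q\hat Q$. Call $\tau$ exceptional if $\omega_\tau<2^{-2m}S^{-2T}$. Fix a term that is not exceptional.

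*Good pieces.* The *peak* of a piece is its largest probability divided by the uniform probability on its scope. Since $P_\varphi\le3\cdot2^{-L}$, the peaks in the term multiply to at most $3/\omega_\tau\le S^{3T}$. So fewer than $T/4$ pieces have peak above $S^{12}$.

Pieces with fewer than $B/8$ variables cover fewer than $L/2$ variables. So more than $T/2$ pieces have at least $B/8$ variables. Hence more than $T/4$ pieces are *good*: they have at least $B/8$ variables and peak at most $S^{12}$.

By (2), the density of $z_Q$ for a good piece is at most $A=16TS^{12}$. Parseval's identity gives $\sum_u\hat Q(u)^2\le A$.

*Concentration.* If $|\hat h_\tau(u)|\ge2^{-2m}$, then $\sum_Q(1-|\hat Q(u)|)\le2m$. Choose a basis of $H_\tau$ from such vectors. By averaging, some good piece $Q$ satisfies

$$\sum_{u\text{ in the basis}}(1-|\hat Q(u)|)\le\frac{8m^2}T\le\frac1{8m}.$$

Thus, with probability at least $1-1/(16m)$, all basis parities of $z_Q$ take their most likely values.

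*Sampling.* Draw $4m$ samples of $z_Q$. Let $H$ be the space of all $u$ for which $u\cdot z_Q$ is the same in every sample. Then $H\supseteq H_\tau$ with probability at least $3/4$.

At most $4A$ vectors have $|\hat Q(u)|\ge1/2$. Every other vector lies in $H$ with probability at most $(3/4)^{4m-1}$. Hence $\mathbb E|H|\le4A+1$, and $|H|\le20A\le S^{13}$ with probability at least $3/4$. Both events hold together with probability at least $1/2$. In particular, $|H_\tau|\le S^{13}$.

To compute $U$, run this experiment $m+7$ times for every piece, and collect the elements of each $H$ with $|H|\le S^{13}$. Each required vector is missed with probability at most $2^{-m-7}$, and there are at most $2^m$ vectors. □

### D. Recovering the Assignment

**Algorithm 4—RecoverAssignment:** Given $\varphi$ and an SPN with $S$ nodes representing $P_\varphi$, do the following.

(1) If $S>2^n$, try all assignments and halt.

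(2) Compute $U$ by Proposition 7. Add $0$ and $\pi(a)$ for all atoms $a$, with labels $R(0)=0$ and $R(\pi(a))=a$.

(3) Consider labeled $u,u'$ with $u+u'\in U$ and $\|R(u)+R(u')\|\le D$. If $u+u'$ is unlabeled, label it $R(u)+R(u')$. If it has a different label, apply Proposition 5 to $R(u)+R(u')+R(u+u')$ and halt.

(4) Repeat step (3) until no pair causes a change.

Every label satisfies $\pi(R(u))=u$ and $\|R(u)\|\le D$. A disagreement in step (3) therefore gives a nonzero member of $\mathcal C$ of norm at most $2D$.

**Theorem 2:** Given a satisfiable $\varphi$ and any SPN that exactly represents $P_\varphi$, RecoverAssignment finds a satisfying assignment with probability at least $0.99$. Its expected time is polynomial in the bit length of the SPN.

*Proof:* Step (1) tries at most $S^3$ assignments, and the other steps take time polynomial in $n$ and $|U|$. Suppose that $S\le2^n$, that $U$ is as in Proposition 7, and that no disagreement is found. We obtain a contradiction from a noisy form of the pseudo-expectation of Grigoriev [10].

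Put $\rho=1-1/K$ and $\delta=K/\ell\le1$. For $c\in\Omega$, define

$$\psi(c)=\prod_{\text{cells }\alpha}\left(1-\delta+\delta\rho^{|c_\alpha|}\right).$$

Since $1-\rho^t\ge\min(t,K)/(2K)$, we have

$$\psi(c)\le\exp(-\|c\|/(2\ell)).\tag{3}$$

Let $\Lambda(u)=(-1)^{\sigma(R(u))}\psi(R(u))$ for labeled $u$, and $\Lambda(u)=0$ otherwise. Write $\Lambda[h]=\sum_u\Lambda(u)\hat h(u)$. An atom has $\psi(a)=1-1/\ell$, so $\Lambda[s_a]=1/(2\ell)$. Also $\Lambda[1]=1$. Hence $\Lambda[f]=-1/2$, and

$$\Lambda[f/\bar f]<-1/\ell.\tag{4}$$

We show that $\Lambda$ is nearly nonnegative on each term. Call a function $\lambda$ on a subspace *positive* if $\lambda(u)=\mathbb E(-1)^{u\cdot z}$ for some random $z\in\mathbb F_2^m$. Positive functions are closed under products and convex combinations. They are also closed under extension by zero, by adding to $z$ a uniform element of the annihilator of the subspace. For a positive $\lambda$ on the whole space and a density $h$, we have $\sum_u\lambda(u)\hat h(u)=\mathbb E\,h(z)\ge0$.

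Fix a nonexceptional $\tau$, so that $\dim H_\tau\le\kappa$. Let $H'$ be the span of the labeled $u\in H_\tau$ with $\|R(u)\|\le D/\kappa$, and choose a basis among these vectors. Every subset sum of their labels has norm at most $D$. Since step (3) makes no further change, all of $H'$ is labeled and $R$ is linear on it. On $H_\tau\setminus H'$, inequality (3) gives $|\Lambda|\le\exp(-2\kappa)$.

Fix a cell $\alpha$. Let $H''$ be the span of the $u\in H'$ with $|R(u)_\alpha|\le2\kappa K$. On $H''$, all weights in this cell are at most $2\kappa^2K\le E/2$. By uniqueness of supports, the support of $R(u)_\alpha$ is the symmetric difference of the supports for the corresponding basis vectors. So it depends linearly on $u$.

Include each element of $\mathbb F_q$ in a random set independently with probability $(1-\rho)/2$. The parity of the intersection of this set with the support is a random linear function of $u$, and its expected sign is $\rho^{|R(u)_\alpha|}$. This function of $u$ is therefore positive on $H''$. On $H'\setminus H''$ it is at most $\exp(-2\kappa)$. Replacing those values by zero makes it positive on $H'$.

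Make this replacement in every cell. It changes $\psi(R(u))$ by at most $\ell\delta\exp(-2\kappa)=K\exp(-2\kappa)$. The sign $(-1)^{\sigma(R(u))}$ is positive on $H'$, because $\sigma\circ R$ is linear there. Thus, on $H_\tau$, the function $\Lambda$ is within $K\exp(-2\kappa)$ of a positive function supported on $H'$. Vectors outside $H_\tau$ contribute at most $2^m2^{-2m}$ in absolute value. Hence

$$\Lambda[h_\tau]\ge-2^\kappa K\exp(-2\kappa)-2^{-m}\ge-K2^{-\kappa}-2^{-m}.$$

Every density has $|\Lambda[h]|\le2^m$, so the exceptional terms together contribute at least $-2^{-m}$. Using $K\le\ell\le m\le S\le2^n$, we obtain

$$\Lambda[f/\bar f]\ge-K2^{-13n}-2^{1-m}\ge-1/\ell.$$

This contradicts (4). □

### E. Complexity Analysis

Theorem 2 shows that a message discloses some assignment. To contradict privacy, we give the sender a choice between two unrelated secrets and use the tournament argument of Ko [14]. By the *nonuniform exponential time hypothesis* we mean that satisfiability of 3-CNF formulas with $n$ clauses has no circuits of size $2^{o(n)}$.

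**Theorem 3:** Suppose an exact, probabilistic, weakly private method takes expected time at most $t(M)\ge M$ on two-agent, tree-structured MSBNs with a public layout. Then satisfiability of 3-CNF formulas with $n$ clauses has circuits of size $t(n^{O(1)})^{O(1)}$. The same holds with binary networks of treewidth $O(\log M)$ in place of trees. Consequently:

1) No such method takes time $M^{O(1)}$ unless NP $\subseteq$ P/poly.
2) Under the nonuniform exponential time hypothesis, there is an $\epsilon>0$ such that no such method takes time $M^{O(r^\epsilon)}$, or time $M^{O(2^{\epsilon w})}$ on binary networks of treewidth $w$.

*Proof:* There are $2^{O(n\log n)}$ formulas with $n$ clauses over a fixed set of $3n$ variables. For each unordered pair $\{\varphi,\varphi'\}$, fix a 3-CNF encoding $\chi$ of their disjunction, with $O(n)$ clauses. An assignment satisfying either formula gives one satisfying $\chi$. Any assignment satisfying $\chi$ gives one for $\varphi$ or for $\varphi'$.

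Fix an assignment for each satisfiable formula. Consider the following experiment. Start from the assignment of one member of the pair, and build the MSBN of Proposition 6 for $\chi$. Run the method, and apply RecoverAssignment to the receiver's SPN.

Let both formulas be satisfiable. Started from $\varphi$, the experiment solves at least one of them with probability $0.99$ or more. If it solves $\varphi'$ with probability below $0.49$, it solves $\varphi$ with probability above $1/2$. Both starting points give the belief $P_\chi$. By weak privacy, the experiment started from $\varphi'$ then solves $\varphi$ with probability above $1/4$.

Cut off the method, and then the recovery, at 100 times their expected time bounds. This loses probability at most $0.02$. So in every pair, one formula *beats* the other: its assignment lets us solve the other with probability at least $0.2$, in time $t(n^{O(1)})^{O(1)}$.

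In any set of satisfiable formulas, some member beats at least half of the others. Select it, remove it and those it beats, and repeat. This gives $O(n\log n)$ formulas such that every satisfiable formula is among them or is beaten by one of them.

Store these formulas and their assignments. On an input that is not stored, run the experiment from each stored assignment polynomially many times. Accept if a satisfying assignment for the input is found. Unsatisfiable inputs are never accepted, and a union bound gives one choice of random bits that works for all satisfiable inputs. This is the required circuit.

For the two consequences, note that the networks used have $r\le M=n^{O(1)}$, and $w=O(\log n)$ in the binary case. For small enough $\epsilon$, the stated time bounds give circuits of size $2^{o(n)}$. □

The proof applies privacy only to an efficiently testable event. It therefore also covers methods whose outputs are merely indistinguishable by circuits of size polynomial in their running time.

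## VI. Analytical Comparison

Table I compares four kinds of exact message. It assumes binary variables, a public junction tree of width $w$, and $M\ge2^{w+1}$.

**TABLE I. COMPARISON OF EXACT MESSAGES**

| Message | Probabilistic | Private | Time |
|---|---|---|---|
| Full table over the interface | yes | yes | exponential in interface size |
| Sender's tables, with hidden variables | yes | no | $M^{O(1)}$ |
| Minimal signed model | no | yes | $M^{O(1)}$ |
| Rebuilt tree model (Theorem 1) | yes | yes | $M^{2^{O(w)}}$ expected |

The third row is classical minimization [19], applied on a tree. It chooses each row basis greedily among concatenations of the children's bases and sends the coordinates of $\circ$.

Privacy and nonnegativity are thus each compatible with a cost singly exponential in treewidth. Under the hypothesis of Theorem 3, requiring both raises that cost by a full exponential.

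## VII. Conclusion

Given a public layout of bounded width, agents in an MSBN can reason exactly and autonomously in expected polynomial time. They can do so by exchanging probabilistic models that reveal only their interface beliefs. The dependence on treewidth is doubly exponential, and under the nonuniform exponential time hypothesis every exact, private, probabilistic method shares it.

Both results are asymptotic, and their exponents are far from practical. The method assumes that the layout is agreed in advance. The lower bound does not cover approximate messages, or receivers that need subtraction or evidence-dependent division to evaluate a belief. Whether an exact, private, probabilistic method can take time $g(r)M^{O(1)}$ for some function $g$ remains open.

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–304, 1992.

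[2] M. Arenas, O. Broadrick, V. Liew, and G. Van den Broeck. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

[3] N. Arteche, A. Atserias, S.F. de Rezende, and E. Khaniki. The proof analysis problem. In *Proc. FOCS*, 2025.

[4] E. Boyle, Y. Ishai, P. Meyer, R. Robere, and G. Yehuda. On low-end obfuscation and learning. In *Proc. ITCS*, 2023.

[5] B. Cavalar, S.F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

[6] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM*, 50(3):280–305, 2003.

[7] M. Dyer. Approximate counting by dynamic programming. In *Proc. STOC*, 2003.

[8] U. Feige, J.H. Kim, and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. In *Proc. FOCS*, 2006.

[9] S. Goldwasser and G.N. Rothblum. On best-possible obfuscation. In *Proc. TCC*, 2007.

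[10] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[11] I.M. Hair and A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.

[12] A. Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 36:1286–1291, 1965.

[13] M. Kearns, J. Tan, and J. Wortman. Privacy-preserving belief propagation and sampling. In *Advances in Neural Information Processing Systems*, pages 745–752, 2007.

[14] K.-I. Ko. On self-reducibility and weak P-selectivity. *J. Computer and System Sciences*, 26(2):209–221, 1983.

[15] A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[16] Z. Liu. The complexity of minimal positive realization. arXiv:2610.27962, 2026.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proc. FOCS*, 2007.

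[18] OpenAI. *Ten Advances in Mathematics and Theoretical Computer Science*, chapter on the closest vector problem, 2026.

[19] M.P. Schützenberger. On the definition of a family of automata. *Information and Control*, 4:245–270, 1961.

[20] G. Shafer. *Probabilistic Expert Systems*. SIAM, 1996.

[21] L.G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Computing*, 12(4):641–644, 1983.

[22] Y. Xiang, F.V. Jensen, and X. Chen. Inference in multiply sectioned Bayesian networks: Methods and performance comparison. *IEEE Trans. Systems, Man, and Cybernetics, Part B*, 36(3):546–558, 2006.

[23] Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Trans. Systems, Man, and Cybernetics, Part A*, 33(4):489–501, 2003.
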